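# A SHORT PROOF OF DESCENT FOR LEARNING EXAMPLE WEIGHTS WITH A CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Cao and Fan (2022) learn example weights for imbalanced classification by a mechanism called learning with a constraint. Their main theorem says that a step of size at most $2/(LN^2\sigma^2\rho^2)$ does not increase the validation loss. Its proof diagonalizes a matrix and estimates the eigenvalues. We prove the theorem in two displayed lines, using the Cauchy–Schwarz inequality and one derivative. The same lines allow steps $N$ times larger, and the enlarged range is sharp. Throughout, $\rho$ bounds the inverse diagonal Hessian, as it does in the original proof. We also give counterexamples to two accompanying claims, on the combined algorithm and the convergence rate, and prove corrected versions.

## 1 INTRODUCTION

A classifier trained on imbalanced data tends to favor the large classes. One remedy is to weight the training examples and to learn the weights from a small balanced validation set. Ren et al. (2018) and Hu et al. (2019) do this by differentiating through one training step. Liu et al. (2022) instead hold the training gradient fixed and differentiate this constraint, using a diagonal approximation of the Hessian.

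The main guarantee for this mechanism is Theorem 1 of Liu et al., on which their other two theorems rest. Suppose that the validation loss is $L$-smooth, the $N$ training gradients have norm at most $\sigma$, and the Hessian factor in the update has norm at most $\rho$. The theorem says that a step of size $0\le\eta\le 2/(LN^2\sigma^2\rho^2)$ does not increase the validation loss. The proof (their Eqs. 11–21) quotes the quadratic upper bound for smooth functions and rewrites it as a quadratic form in the validation gradient. It then diagonalizes this form, imposes a condition on each eigenvalue, and estimates the largest eigenvalue through matrix norms.

In this paper, we measure progress by the change in the *weights*. The initial slope of the loss is then minus a sum of squares, and the same sum controls how quickly the slope can rise. No quadratic form, spectral theorem or matrix norm is needed, and the quadratic upper bound is not quoted. We obtain the theorem on the larger range $0\le\eta\le 2/(LN\sigma^2\rho^2)$, with an explicit amount of decrease.

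Section 2 recalls the updates and the meaning of $\rho$. Section 3 describes the argument and its consequences, and Section 4 tests the hypotheses on examples. Sections 5 and 6 contain related work and the conclusion. The formal statements and complete proofs are in Appendix A. **The proof of the main theorem, in Appendix A.1, uses only Eqs. 3 and 4.**

## 2 PRELIMINARIES AND NOTATIONS

Let $\theta\in\mathbb R^K$ be the model parameter, $w\in\mathbb R^N$ the weights, and $f_i(\theta)$ the loss on training example $i$. We write $\mathcal L_{train}=\sum_i w_if_i$ for the training loss, $\mathcal L_{val}(\theta)$ for the validation loss, and $F(\theta)$ for the matrix with columns $\nabla f_i(\theta)$. Let $H=\nabla_\theta^2\mathcal L_{train}$ and $h_j=1/H_{jj}$. Vector norms are Euclidean, and $L,\sigma,\rho$ are positive.

**Learning With a Constraint.** With $h$ evaluated at $(\theta_t,w_t)$, a step of size $\eta\ge0$ is

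$$w_{t+1}=w_t+\eta F(\theta_t)^T\operatorname{diag}(h)\nabla\mathcal L_{val}(\theta_t),\qquad \theta_{t+1}=\theta_t-\operatorname{diag}(h)F(\theta_t)(w_{t+1}-w_t). \tag{1}$$

These are Eqs. 8 and 9 of Liu et al. The step size, which they call $\eta'_{w_t}$, may depend on $t$.

**The Combined Algorithm.** An outer iteration of their Algorithm 1 starts from $(\theta,w)$ and computes

$$\hat\theta=\theta-\eta_\theta F(\theta)w,\qquad w^+=w+\eta_w\eta_\theta F(\theta)^T\nabla\mathcal L_{val}(\hat\theta),\qquad \theta^+=\theta-\eta_\theta F(\theta)w^+. \tag{2}$$

It then takes $T'$ steps of Eq. 1 from $(\theta^+,w^+)$. We call the resulting parameter $\theta^{out}$.

**The Constant $\rho$.** The wording of the original theorem bounds $H$ by $\rho$. Its proof (their Eqs. 18–19) uses $\rho$ to bound $\operatorname{diag}(h)$, the approximation to $H^{-1}$. We adopt the hypothesis used in that proof: $|h_j|\le\rho$ for all $j$ at the current iterate. With only $\|H\|\le\rho$ the statement is false, as Section 4.2 shows.

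## 3 NEW ANALYSIS OF LEARNING THE PARAMETERS

Section 3.1 treats a single constrained step. Section 3.2 turns to the combined algorithm and the rate.

### 3.1 Learning With a Constraint

The matrix in the original proof arises when the weight update is eliminated from Eq. 1. We keep this update and write it one example at a time. Put

$$g=\nabla\mathcal L_{val}(\theta_t),\qquad a_i=\operatorname{diag}(h)\nabla f_i(\theta_t),\qquad u_i=\langle g,a_i\rangle,\qquad d=\sum_{i=1}^N u_ia_i. \tag{3}$$

In this notation, Eq. 1 reads

$$w_{t+1}=w_t+\eta u,\qquad \theta_{t+1}=\theta_t-\eta d. \tag{4}$$

Example $i$ moves the model along $-u_ia_i$, so it contributes $-u_i^2$ to the initial slope of the loss. The squared length of $d$ is at most a constant times $\sum_i u_i^2$. Comparing the two gives descent for every $0\le\eta\le2/B$, where $B=LN\sigma^2\rho^2$. This is Theorem 1 in Appendix A.1.

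### 3.2 The Combined Algorithm and the Rate

Theorem 2 of Liu et al. asserts that $\mathcal L_{val}(\theta^{out})\le\mathcal L_{val}(\theta)$. Its proof takes the inequality $\mathcal L_{val}(\theta^+)\le\mathcal L_{val}(\theta)$ from earlier work. However, the result of Ren et al. concerns weights that restart from zero, whereas Eq. 2 retains the old weights. Our Theorem 2 shows that the valid comparison in general is with $\hat\theta$, which equals $\theta$ when $w=0$.

Theorem 3 of Liu et al. asserts an $O(1/T)$ rate for the validation gradient. Its proof divides by an eigenvalue that can be zero. Our Theorem 3, in Appendix A.2, gives this rate for $\|u\|^2$. Under a nondegeneracy condition, it also gives the rate for the squared norm of the validation gradient. The squared norm is the quantity that their Eqs. 33–34 estimate, although the square is not printed there.

## 4 EXAMPLES

We show that the step size in Theorem 1 is sharp and that the qualifications above are needed. The proofs in Appendix A do not depend on this section.

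### 4.1 Setup

Fix $0<\varepsilon\le1$. Choose a $C^2$ function $q:\mathbb R\to\mathbb R$ with $q(x)=x^2/2$ on $[-2,2]$, with $0\le q''\le1$ everywhere, and with $q''=0$ outside $[-2-\varepsilon,2+\varepsilon]$. Then $|q'|\le2+\varepsilon\le3$. Every example has $K=1$, $L=1$ and $f_i=q$.

### 4.2 Results for One Step

**The range $\eta\le2/B$ is sharp for every $N$.** Take $\mathcal L_{val}=\theta^2/2$, $\theta_0=2$, and all weights equal to $1/N$. We may use $\rho=1$ and $\sigma=2+\varepsilon$. Eq. 4 gives $\theta_1=2(1-4N\eta)$, so the loss increases whenever $\eta>1/(2N)$. Our threshold $2/(N(2+\varepsilon)^2)$ tends to $1/(2N)$ as $\varepsilon\to0$.

**A bound on $H$ itself does not suffice.** Take $N=1$, $\mathcal L_{val}=\theta^2/2$, $(\theta_0,w_0)=(1,1/4)$ and $\eta=3/16$. Then $u=4$ and $d=16$, so $(\theta_1,w_1)=(-2,1)$. At both weights, $|H|\le1$ for every $\theta$. With $\sigma=3$ and $\rho=1$, the step is below the original threshold $2/9$. Yet the loss rises from $1/2$ to $2$.

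### 4.3 Results for the Accompanying Claims

Here $N=1$ and $\mathcal L_{val}=(\theta-1)^2/2$.

**The combined algorithm can increase the loss.** Start at $\theta=w=1$, where the loss is zero, and fix $T'$. Eq. 2 gives $w^+=1-\eta_w\eta_\theta^2$ and $\theta^+=1-\eta_\theta w^+$. For all sufficiently small positive step sizes, $\theta^+\ne1$. By continuity, the iterates of this outer iteration also stay in $[1/2,3/2]^2$, where $|H|,|h|\le2$. Each constrained step multiplies $\theta-1$ by $1-\eta\theta^2/w^2\ge1-9\eta>0$. Hence $\mathcal L_{val}(\theta^{out})>0$.

**The validation gradient need not tend to zero.** Start at $(\theta_0,w_0)=(0,1)$, where $H=h=1$. Since $q'(0)=0$, Eq. 1 never moves. The validation gradient remains $-1$.

## 5 RELATED WORK

The closest work concerns either *learned example weights* or *general descent methods*.

**Learned Example Weights.** The mechanism and the main theorem are due to Liu et al. (2022), whose proof is the only earlier one we know. The closest precursor is Lemma 1 of Ren et al. (2018), a descent statement for a different update with rectified weights. Zhou et al. (2022) give a similar statement for noisy labels. Both arguments start from the quadratic upper bound. The idea of working with inner products between individual training gradients and the validation gradient comes from Ren et al. The inverse-Hessian form of these inner products appears, for example, in Ivanova & Ablin (2023).

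**General Descent Methods.** Comparing $\langle g,d\rangle$ with $L\|d\|^2$ is the classical way to choose a step along a descent direction (Bertsekas, 1999, Section 1.2). Integrating along a segment is the usual proof of the quadratic upper bound (Bubeck, 2015, Lemma 3.4). Updates of the form $\theta-\eta PP^Tg$ are studied as subspace descent by Kozak et al. (2019). We claim no novelty for these tools. Our contribution is to apply them directly to Eq. 4, which removes the spectral part of the proof and gives the sharp step size.

## 6 CONCLUSION

Descent for learning with a constraint follows from one identity and one length estimate, both written in terms of the weight update. They give the main theorem of Liu et al. with a step size $N$ times larger. The resulting inequality also yields valid forms of the claims about the combined algorithm and the rate.

## A APPENDIX

### A.1 Proof of Descent

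We prove the main theorem and then apply it to the combined algorithm.

**Definition 1.** *A differentiable function $f$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.*

**Definition 2.** *The gradients of $f$ are $\sigma$-bounded if $\|\nabla f(x)\|\le\sigma$ for all $x$.*

**Theorem 1.** *Let $\mathcal L_{val}$ be $L$-smooth, let every $f_i$ have $\sigma$-bounded gradients, and let $\max_j|h_j|\le\rho$ at $(\theta_t,w_t)$. Put $B=LN\sigma^2\rho^2$. For every $\eta\ge0$, the step in Eqs. 3 and 4 satisfies*

$$\mathcal L_{val}(\theta_{t+1})\le\mathcal L_{val}(\theta_t)-\eta\Big(1-\frac{B\eta}{2}\Big)\|u\|^2. \tag{5}$$

*In particular, $\mathcal L_{val}(\theta_{t+1})\le\mathcal L_{val}(\theta_t)$ for $0\le\eta\le 2/B$, and hence for $0\le\eta\le 2/(LN^2\sigma^2\rho^2)$.*

*Proof.* We have $d=\sum_iu_ia_i$, where $u_i=\langle g,a_i\rangle$ and $\|a_i\|\le\sigma\rho$. By the triangle and Cauchy–Schwarz inequalities,

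$$\langle g,d\rangle=\|u\|^2,\qquad \|d\|\le\sigma\rho\sum_i|u_i|\le\sigma\rho\sqrt N\,\|u\|. \tag{6}$$

For $s\ge0$, smoothness therefore gives

$$\frac{\mathrm d}{\mathrm ds}\mathcal L_{val}(\theta_t-sd)=-\langle g,d\rangle+\langle g-\nabla\mathcal L_{val}(\theta_t-sd),\,d\rangle\le-\|u\|^2+Ls\|d\|^2\le-(1-Bs)\|u\|^2. \tag{7}$$

Integrating over $0\le s\le\eta$ gives Eq. 5. □

When $N\ge2$, the original claim does not even need the integration. On the original range we have $Bs\le2/N\le1$, so Eq. 7 shows that the loss is nonincreasing along the whole step.

**Theorem 2.** *In an outer iteration of the combined algorithm, let every constrained step satisfy the hypotheses of Theorem 1 with step size in $[0,2/B]$. Then $\mathcal L_{val}(\theta^{out})\le\mathcal L_{val}(\theta^+)$. If also $0\le\eta_w\eta_\theta^2\le2/(LN\sigma^2)$, then*

$$\mathcal L_{val}(\theta^{out})\le\mathcal L_{val}(\theta^+)\le\mathcal L_{val}(\hat\theta). \tag{8}$$

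*In that case the outer iteration does not increase the loss provided $\mathcal L_{val}(\hat\theta)\le\mathcal L_{val}(\theta)$, for example when $F(\theta)w=0$.*

*Proof.* Applying Theorem 1 to each constrained step gives the first inequality. For the second, Eq. 2 yields

$$\theta^+=\hat\theta-\eta_w\eta_\theta^2\sum_i\langle\nabla\mathcal L_{val}(\hat\theta),\nabla f_i(\theta)\rangle\,\nabla f_i(\theta).$$

This is the model update of Eq. 4 with starting point $\hat\theta$, vectors $a_i=\nabla f_i(\theta)$ and step size $\eta_w\eta_\theta^2$. The proof of Theorem 1 uses no property of the $a_i$ other than $\|a_i\|\le\sigma\rho$, so it applies with $\rho=1$. □

### A.2 Convergence Rate

We now sum the decrease over consecutive constrained steps. Let $u^{(t)}$ and $\eta_t$ denote the vector $u$ and the step size at time $t$.

**Theorem 3.** *Let the hypotheses of Theorem 1 hold at every step. Suppose that $\eta_t(1-B\eta_t/2)\ge\gamma>0$ for all $t$, and that $\Delta=\mathcal L_{val}(\theta_0)-\inf\mathcal L_{val}$ is finite. Then, for every $T\ge1$,*

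$$\min_{0\le t<T}\|u^{(t)}\|^2\le\frac{\Delta}{\gamma T}. \tag{9}$$

*If there is also a constant $\mu>0$ with $\|u^{(t)}\|\ge\mu\|\nabla\mathcal L_{val}(\theta_t)\|$ for all $t$, then*

$$\min_{0\le t<T}\|\nabla\mathcal L_{val}(\theta_t)\|^2\le\frac{\Delta}{\gamma\mu^2T}. \tag{10}$$

*Proof.* Summing Eq. 5 gives $\gamma\sum_{t<T}\|u^{(t)}\|^2\le\mathcal L_{val}(\theta_0)-\mathcal L_{val}(\theta_T)\le\Delta$. The smallest term is at most the average, which gives Eq. 9. The assumed lower bound on $\|u^{(t)}\|$ then gives Eq. 10. □
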